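\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{exmp}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\PE}{\mathrm{PE}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{im}

\title{Sample-based persistent excitation in adaptive predictive control:\\
a corrected theorem with a short proof}
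\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the persistent excitation theorem of Lu and Cannon for adaptive
robust Model Predictive Control (MPC) with a sample-based check. The setting is
theirs: a reachable and identifiable linear system, bounded constraint sets, a
feasible MPC problem, bounded nondegenerate i.i.d.\ disturbances and probing
noise, and a checked window longer than the state dimension. Iterating one matrix
inequality shows that the checked windows have uniformly positive definite
expected Gram matrices. Hence, almost surely, each parameter direction is excited
in infinitely many checked windows, and all directions are excited together in
infinitely many intervals spanning $p$ checked windows, where $p$ is the number
of parameters. The published theorem asserts joint excitation over the length of
one window. We show that this can fail with two or more inputs, and prove it for
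single-input systems by a separate argument.
\end{abstract}

\section{Introduction}

Adaptive Model Predictive Control (MPC) learns a model from the trajectory that
it is regulating. Successful regulation tends to remove the information needed
for learning. Persistent Excitation (PE) must therefore be built into the
controller, and it must be verified for the inputs that are actually applied,
since a receding horizon law is free to discard its earlier plans.

One approach is to constrain the online optimisation. \citet{Marafioti2014}
require the current input to be exciting when taken together with past inputs,
which is a nonconvex condition. \citet{Lu2021} obtain convex conditions on
predicted trajectories by linearisation, but these do not guarantee closed loop
excitation. A second approach adds noise directly to the applied input. In this
setting \citet{Lei2026} establish a small-ball bound of the kind used by
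\citet{Simchowitz2018}, and \citet{Oveissi2026} bound the conditional mean of the
Gram matrix. These arguments use the fact that the noise reaches the plant.

\citet{LuCannon2023a,LuCannon2023b} place the noise at the end of the prediction
horizon, where later optimisations may overwrite it. A sampled check decides
whether to adopt each new plan or to keep the previous one. The main result of
\citet[Theorem~8]{LuCannon2023a} states that, if the window length $N_u$ exceeds
the state dimension $n_x$, then infinitely many closed loop Gram matrices of
length $N_u$ have a common positive definite lower bound. The argument tracks the
smallest eigenvalue of a predicted matrix, minimised over all parameters and
disturbances. It combines a lemma on sampling near the minimiser, a theorem from
the companion paper, a conversion from means to probabilities, and two
alternating recursions for these probabilities. We know of no other proof.

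In this paper we evaluate predictions at the \emph{true} parameter and
disturbances, and we track only their mean. Each check preserves a fixed fraction
of the expected Gram matrix (Lemma~\ref{lem:step}), and the excitation result
follows by iteration. The ideas of following one window and of exploiting a
nearby sample are due to \citet{LuCannon2023a}. The initial reachability estimate
is that of \citet[Theorem~3]{LuCannon2023b}, and we reprove it.

The published statement cannot be proved in its full generality, because it is
false for some systems with two or more inputs. Under its hypotheses, and for any
number of inputs, Theorem~\ref{thm:main} gives the following.
\begin{enumerate}[(a)]
\item PE in expectation with window length $N_u$. This is the notion of PE used
by \citet[eq.~(7)]{LuCannon2023b}.
\item Excitation of each direction with window length $N_u$. Up to constants,
this is the final inequality of the published proof.
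\item The published almost sure matrix inequality, with an explicit longer
window. Example~\ref{ex:long} shows that this window must in general grow
linearly with the number of parameters.
\end{enumerate}
For one input, Theorem~\ref{thm:single} proves the published statement unchanged.
That proof needs an additional rank argument and is longer. It plays no part in
the proof of Theorem~\ref{thm:main}.

Sections~\ref{sec:mpc} and~\ref{sec:check} recall the controller and the check.
The proofs are in Section~\ref{sec:properties} and the counterexamples are in
Section~\ref{sec:examples}.

\textit{Notation:} We write $\ZZ_{[a,b]}$ for the integers from $a$ to $b$,
$[x]_i$ for the $i$th entry of $x$, and $\Id$ for the identity. The symbols
$\|\cdot\|$, $\|\cdot\|_F$, $\lmin$, $\succeq$ and $\oplus$ stand for the
Euclidean norm, Frobenius norm, smallest eigenvalue, semidefinite order and
Minkowski sum. Results of Lu and Cannon are numbered as in the arXiv versions.

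\section{Adaptive robust MPC}\label{sec:mpc}

This section and the next restate the setting of \citet{LuCannon2023a}. The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t,
\end{equation}
where $x_t\in\RR^{n_x}$, $u_t\in\RR^{n_u}$, $w_t\in\RR^{n_w}$, and
$\theta^*\in\RR^p$ is constant and unknown.

\begin{ass}[Disturbance]\label{ass:w}
The $w_t$ are i.i.d., have zero mean and positive definite covariance, and take
values in a compact convex set $\W$.
\end{ass}

\begin{ass}[Model parameters]\label{ass:model}
We have $[A(\theta)\ B(\theta)]=[A_0\ B_0]+D(\theta)$, where the linear map
$D(\theta)=\sum_{i=1}^p[\theta]_i[A_i\ B_i]$ is injective. A known polytope
$\Theta_0$ contains $\theta^*$, and $(A(\theta),B(\theta))$ is reachable for each
$\theta\in\Theta_0$.
\end{ass}

\subsection{Robust MPC}

A \emph{plan} at time $t$ is a sequence $\bv=(v_0,\dots,v_{N-1})$. It prescribes
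$u_{t+k}=Kx_{t+k}+v_k$ for $0\le k<N$ and $u_{t+k}=Kx_{t+k}+s_{t+k}$ for $k\ge N$.
The gain $K$ quadratically stabilises the models in $\Theta_0$, and
$A_K(\theta)=A(\theta)+B(\theta)K$. The probing inputs $s_k$ are i.i.d., have zero
mean and covariance at least $\epsilon_s\Id\succ0$, and lie in a compact convex
set $\cS$. We index them by the time at which they would be applied.

States and inputs are constrained to bounded polytopes $\X$ and $\U$. The
terminal set $\X_T\subseteq\X$ is robustly invariant under $u=Kx+s$, $s\in\cS$,
and satisfies $K\X_T\oplus\cS\subseteq\U$. Given a parameter set $\Theta_t$, a plan
is \emph{feasible} if there is a tube $\X_0,\dots,\X_N$ with $x_t\in\X_0$,
$\X_N\subseteq\X_T$ and, for all $k<N$ and $\theta\in\Theta_t$,
\[
\X_k\subseteq\X,\qquad K\X_k\oplus\{v_k\}\subseteq\U,\qquad
A_K(\theta)\X_k\oplus\{B(\theta)v_k\}\oplus F\W\subseteq\X_{k+1}.
\]
The \emph{candidate} $\bv_t^o$ is the feasible plan minimising
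$\sum_{k<N}l(\hat x_k,\hat u_k)+V(\hat x_N)$ along the disturbance-free prediction
with a nominal parameter $\hat\theta_t$. The costs are positive definite
quadratics with $V(x)=V(A_K(\hat\theta_t)x)+l(x,Kx)$.

As in the published theorem, we consider runs in which this problem is feasible
at every step. The tube constraints are designed so that feasibility at $t=0$
suffices. Our proofs use only the consequence that states, inputs and plans stay
in fixed compact sets. This holds because $x_t\in\X$ and each entry of a candidate
lies in $\U\oplus(-K\X)$.

\subsection{Set-based parameter estimate}

The set $\Theta_t$ is the smallest polytope with the prescribed facet normals of
$\Theta_0$ that contains every $\theta\in\Theta_{t-1}$ consistent with a fixed
number of recent transitions and with the bound $\W$. The nominal parameter may be
taken to be the projection of $\hat\theta_{t-1}$ onto $\Theta_t$. We need only
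that $\Theta_t$ is convex and $\theta^*\in\Theta_t\subseteq\Theta_0$, which holds
by construction.

\subsection{Persistent excitation}

Let $z_k=(x_k,u_k)$. The regressor $\Phi_k\in\RR^{n_x\times p}$ is defined by
$\Phi_k\xi=D(\xi)z_k$ for $\xi\in\RR^p$. The \emph{Gram matrix} of a trajectory on
an interval is the sum of $\Phi_k^\top\Phi_k$ over that interval. We say that
$\PE(\ell)$ holds if there is a deterministic $\epsilon_\Phi>0$ such that, with
probability~1,
\begin{equation}\label{eq:pe}
\sum_{k=t}^{t+\ell-1}\Phi_k^\top\Phi_k\succeq\epsilon_\Phi\Id
\quad\text{for infinitely many }t .
\end{equation}
The conclusion of the published theorem is $\PE(N_u)$.

\section{Persistence of excitation check}\label{sec:check}

Let $L=N+N_u-1$. \emph{Cycle} $j$ consists of the times $\ZZ_{[jL,\,jL+L-1]}$. Its
\emph{window} consists of its last $N_u$ times and begins at $\tau_j=jL+N-1$. We
denote the closed loop Gram matrix on this window by $G_j$.

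Let $t$ belong to cycle $j$, let $\bv$ be a plan, and let
$\zeta=(\theta,\omega_0,\dots,\omega_{N-1})$ lie in $\Omega_t=\Theta_t\times\W^N$.
Continue the observed trajectory from $x_t$ using the plan $\bv$, the parameter
$\theta$ and the disturbances $\omega_0,\dots,\omega_{N-1},w_{t+N},w_{t+N+1},\dots$.
The matrix $\Psi_t(\bv,\zeta)\succeq0$ is the Gram matrix of this trajectory on
the window of cycle $j$, averaged over all $s_k$ and $w_k$ with $k\ge t+N$. It is
the matrix $\Psi_{\kappa|t}$ of \citet{LuCannon2023a} with $\kappa=\tau_j-t$.

\begin{alg}[\citealp{LuCannon2023a}]\label{alg:mpc}
Fix $N_s\ge1$ and a threshold $\varepsilon>0$. At each time $t$:
\begin{enumerate}[(a)]
\item Measure $x_t$, update $\Theta_t$ and $\hat\theta_t$, and compute $\bv_t^o$.
\item Draw $s_{t+N-1}$. Form the reference $\hat\bv_t$ by deleting the first entry
of the previously adopted plan $\bv_{t-1}$ and appending $s_{t+N-1}$.
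\item Draw $\zeta_t^{(1)},\dots,\zeta_t^{(N_s)}$ uniformly from $\Omega_t$ and set
\[
\delta_t=\min_i\lmin\Psi_t(\bv_t^o,\zeta_t^{(i)}),\qquad
\hat\delta_t=\min_i\lmin\Psi_t(\hat\bv_t,\zeta_t^{(i)}).
\]
\item If $\delta_t\ge\hat\delta_t+\varepsilon$, \emph{accept} by setting
$\bv_t=\bv_t^o$. Otherwise \emph{fall back} by setting $\bv_t=\hat\bv_t$.
\item Apply the first input prescribed by $\bv_t$.
\end{enumerate}
\end{alg}

Every disturbance, probing input and sample is generated with fresh independent
randomness. The initial reference $\hat\bv_0$ can be any feasible plan. Since
$\hat\delta_t\ge0$,
\begin{equation}\label{eq:accept}
\text{acceptance at time }t\quad\Longrightarrow\quad
\Psi_t(\bv_t,\zeta_t^{(1)})\succeq\varepsilon\Id .
\end{equation}
This is the only property of the acceptance rule used in
Section~\ref{sec:properties}.

\begin{rem}\label{rem:bounds}
For each of the $L$ positions in a cycle, $\Psi_t$ is a fixed polynomial in $\bv$,
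$\zeta$ and finitely many observed states and inputs. These arguments are bounded.
Thus $\Psi_t$ is Lipschitz in $\zeta$ with a deterministic constant independent of
$t$, and there is a constant $M\ge\varepsilon$ with $\Psi_t\preceq M\Id$ and
$G_j\preceq M\Id$.
\end{rem}

\begin{rem}
For $\zeta\in\Omega_t$ and $r\in(0,1]$, convexity gives
$\zeta+r(\Omega_t-\zeta)\subseteq\Omega_t$. Comparing volumes, in the affine hull
of $\Omega_t$ if this set is degenerate, shows that a uniform sample satisfies
\begin{equation}\label{eq:near}
\PP\bigl\{\|\zeta_t^{(1)}-\zeta\|\le r\diam\Omega_0\bigr\}\ge r^\nu,
\qquad \nu=p+Nn_w ,
\end{equation}
whatever the current set $\Theta_t$.
\end{rem}

\section{Closed loop system properties}\label{sec:properties}

Let $\F_j$ be the history up to the measurement of $x_{jL}$, and let $\EE_j$ and
$\PP_j$ denote conditioning on $\F_j$. We use the strong law for martingale
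differences \citep[Theorem~2.18]{HallHeyde1980} in the following form. For any
filtration $(\F_j)$, if the random matrices $\Gamma_j$ are uniformly bounded and
$\Gamma_j$ is $\F_{j+1}$-measurable, then
\begin{equation}\label{eq:slln}
\frac1n\sum_{j=1}^n\bigl(\Gamma_j-\EE[\Gamma_j\mid\F_j]\bigr)\to0
\quad\text{with probability 1}.
\end{equation}
Its application to Gram matrices is standard; see for example
\citet{Oveissi2026}.

\subsection{Closed loop persistence of excitation}

Fix a cycle $j\ge1$. For $t\in\ZZ_{[jL-1,\,jL+L-1]}$, let $H_t$ be the Gram matrix
on its window that would result, with the same $w_k$ and $s_k$, from following
Algorithm~\ref{alg:mpc} up to and including time $t$ and falling back at all later
times. In particular $H_{jL+L-1}=G_j$.

\begin{lem}\label{lem:step}
Under Assumptions~\ref{ass:w} and~\ref{ass:model} there is a constant $\gamma>0$
such that $\EE_jH_t\succeq\gamma\,\EE_jH_{t-1}$ for all $j\ge1$ and all $t$ in
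cycle $j$.
\end{lem}

\begin{proof}
Let $\zeta_t^*=(\theta^*,w_t,\dots,w_{t+N-1})\in\Omega_t$. Repeated fallback
executes the current plan and then the probing inputs, and the variables averaged
in $\Psi_t$ are independent of its arguments. Therefore
\begin{equation}\label{eq:means}
\EE_j\Psi_t(\bv_t,\zeta_t^*)=\EE_jH_t,\qquad
\EE_j\Psi_t(\hat\bv_t,\zeta_t^*)=\EE_jH_{t-1}.
\end{equation}
By Remark~\ref{rem:bounds} we can fix $r\in(0,1]$ so that moving $\zeta$ by at most
$r\diam\Omega_0$ changes $\Psi_t$ by at most $\varepsilon/2$ in operator norm. Let
$C$ be the event $\|\zeta_t^{(1)}-\zeta_t^*\|\le r\diam\Omega_0$. Then
\begin{equation}\label{eq:key}
\Psi_t(\bv_t,\zeta_t^*)\succeq
\frac{\varepsilon}{2M}\,\mathbf 1_C\,\Psi_t(\hat\bv_t,\zeta_t^*).
\end{equation}
This is immediate if $C$ fails or if $\bv_t=\hat\bv_t$. In the remaining case the
left side is at least $(\varepsilon/2)\Id$ by~\eqref{eq:accept}, and the right side
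is at most $(\varepsilon/2)\Id$.

Now condition on the whole disturbance sequence and on everything preceding
step~(c) at time $t$. This fixes $\zeta_t^*$ and $\Psi_t(\hat\bv_t,\zeta_t^*)$ but
leaves $\zeta_t^{(1)}$ uniform on $\Omega_t$. By~\eqref{eq:near}, $C$ has
conditional probability at least $r^\nu$. Taking expectations in~\eqref{eq:key}
and using~\eqref{eq:means} gives the result with $\gamma=\varepsilon r^\nu/(2M)$.
\end{proof}

The main result follows by applying the lemma once at each step of a cycle.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:w} and~\ref{ass:model} hold and let $N_u>n_x$. Under
Algorithm~\ref{alg:mpc} there is a constant $c>0$ with the following properties.
\begin{enumerate}[(a)]
\item $\EE_jG_j\succeq c\,\Id$ for all $j\ge1$.
\item $\PP_j\{\xi^\top G_j\xi\ge c/2\}\ge c/(2M)$ for all unit vectors $\xi$ and all
$j\ge1$. Moreover, with probability~1, every unit vector $\xi$ satisfies
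$\xi^\top G_j\xi\ge c/2$ for infinitely many $j$.
\item $\PE\bigl(N_u+(p-1)L\bigr)$ holds.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The trajectory defining $H_{jL-1}$ has $u_k=Kx_k+s_k$ throughout the window.
Take $k=\tau_j+n_x$, which is in the window because $N_u>n_x$, and let
$\sigma=(s_{\tau_j},\dots,s_k)$. Then $z_k=T\sigma+b$, where $T$ is a fixed matrix
and $\sigma$ is independent of $(b,\F_j)$. The matrix $T$ has full row rank: by
reachability the first $n_x$ blocks of $\sigma$ can steer $x_k$ anywhere, and the
last block then sets $u_k$. Hence
\[
\xi^\top(\EE_jH_{jL-1})\xi\ \ge\ \EE_j\|D(\xi)z_k\|^2\ \ge\
\epsilon_s\|D(\xi)T\|_F^2\ \ge\ c_0\|\xi\|^2
\]
for some $c_0>0$, since $\xi\mapsto D(\xi)T$ is linear and injective.
Lemma~\ref{lem:step} now gives (a) with $c=\gamma^Lc_0$.

(b) The variable $\xi^\top G_j\xi$ lies in $[0,M]$ and has conditional mean at
least $c$, which gives the probability bound. By (a) and~\eqref{eq:slln},
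$\liminf_n\lmin(n^{-1}\sum_{j=1}^nG_j)\ge c$ with probability~1. This gives the
second assertion for all $\xi$ at once.

(c) Let $\bar G_j=G_j+\dots+G_{j+p-1}$. For $i=1,\dots,p$, consider the $n_xN_u$
regressor rows in the window of cycle $j+i-1$. Let $g_i^\top$ be one that is
farthest from $\spn\{g_1^\top,\dots,g_{i-1}^\top\}$, and call its distance $\rho_i$.
A unit vector $\xi$ orthogonal to $g_1,\dots,g_{i-1}$ can be chosen before that
cycle begins, and $\rho_i^2\ge\xi^\top G_{j+i-1}\xi/(n_xN_u)$. Thus
$\EE_{j+i-1}\rho_i^2\ge c/(n_xN_u)$ by (a). The base-times-height formula for
determinants gives
\[
(pM)^{p-1}\lmin(\bar G_j)\ \ge\ \det\bar G_j\ \ge\
\det\sum_{i=1}^pg_ig_i^\top\ =\ \prod_{i=1}^p\rho_i^2 .
\]
By successive conditioning, $\EE_j\lmin(\bar G_j)\ge(pM)^{1-p}(c/(n_xN_u))^p$.
Let $\epsilon_\Phi$ be half of this constant. Applying~\eqref{eq:slln} along
$j=p,2p,\dots$ shows that, with probability~1,
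$\bar G_j\succeq\epsilon_\Phi\Id$ infinitely often. The $p$ windows in $\bar G_j$
lie in an interval of length $N_u+(p-1)L$.
\end{proof}

\begin{rem}
The proof uses one sample, reachability only at $\theta^*$, and no lower bound on
the disturbance covariance. It also indicates the gap in the published argument.
Equation~(21) of \citet{LuCannon2023a} rests on the assertion that the predicted
matrices for $\bv_{t-1}$ and $\hat\bv_t$ are identically distributed. When the
window extends beyond the horizon, the first averages over $s_{t+N-1}$, whereas
the second uses its realised value. At the true parameter and disturbances their
means agree, but their ranks may differ.
\end{rem}

\subsection{Single-input systems}

We now show that the window need not be lengthened if $n_u=1$. We first identify
outcomes of the random draws that force $G_j\succ0$, and then use compactness.

The \emph{record} of cycle $j$ is the list that starts with
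$(x_{jL-1},\bv_{jL-1})$ and continues, for each $t$ in the cycle, with the entries
\[
w_{t-1},\qquad s_{t+N-1},\qquad \bv_t^o,\qquad \zeta_t^{(1)},\qquad
\text{the decision to accept or fall back}.
\]
Counting time from the start of the cycle, all records lie in one compact product
set. Any list in this set determines adopted plans, a trajectory
of~\eqref{eq:sys} and a Gram matrix $G$ on the window, all depending continuously
on the list. We call any such list a record, and call it \emph{admissible} if it
satisfies~\eqref{eq:accept}. Records produced by Algorithm~\ref{alg:mpc} are
admissible, and so are their limits.

For $k$ in the window let $X_k=\spn\{x_{\tau_j},\dots,x_k\}$ and
$Z_k=\spn\{z_{\tau_j},\dots,z_k\}$, with both spaces equal to $\{0\}$ for
$k=\tau_j-1$. The \emph{forecast} of a plan at time $t$ is the continuation of the
trajectory under that plan and $\theta^*$, with disturbances and probing inputs
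selected from the supports of their distributions. For $k$ in the window the
selection obeys two rules:
\begin{itemize}
\item[(W)] if $k>t$, choose $w_{k-1}$ so that $x_k\notin X_{k-1}$, if possible;
\item[(S)] if $k\ge t+N$, choose $s_k$ so that $z_k\notin Z_{k-1}$, if possible.
\end{itemize}
Any remaining freedom is resolved by a fixed rule that depends only on the
trajectory so far. This rank-increasing selection, and the invariant subspace step
below, are adapted from the online experiment design of \citet{vanWaarde2022},
which draws on \citet{Hautus1977}.

A record is \emph{greedy} if, for each $t$, the entries $w_{t-1}$ and $s_{t+N-1}$
are those of the forecast of $\bv_{t-1}$, and $\zeta_t^{(1)}$ consists of $\theta^*$
and the first $N$ disturbances in the forecast of $\bv_t^o$. Each of these values
is determined by earlier entries. Candidates and decisions are unrestricted.

\begin{lem}\label{lem:greedy}
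Let Assumptions~\ref{ass:w} and~\ref{ass:model} hold, with $n_u=1$ and $N_u>n_x$.
Then $G\succ0$ for every admissible greedy record.
\end{lem}

\begin{proof}
Let $t$ be the last acceptance time in the cycle, or $t=jL-1$ if there is none. In
a greedy record a fallback leaves the forecast unchanged, so the trajectory is the
forecast of $\bv_t$. The choice in (W) has been made at every $k$ in the window,
and the choice in (S) at every such $k\ge t+N$.

Let $Z$ be the span of all the $z_k$ in the window. If $G\xi=0$, then $D(\xi)$
vanishes on $Z$. Since $D$ is injective, we may assume $Z\ne\RR^{n_x+1}$. As
$N_u>n_x$, there is then a last $k$ in the window with $z_k\in Z_{k-1}$. Put
\[
X=X_k=X_{k-1},\qquad e=\begin{bmatrix}0\\1\end{bmatrix},\qquad
\tilde A=\begin{bmatrix}A(\theta^*)&B(\theta^*)\\0&0\end{bmatrix}.
\]
By (W), every $w_{k-1}$ in the support gives $x_k\in X$. Differences of support
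points span $\RR^{n_w}$, so $\im F\subseteq X$. Also $Z_k=Z_{k-1}$ is spanned by
the $z_i$ with $\tau_j\le i<k$, and $\tilde Az_i=(x_{i+1}-Fw_i,0)$. Hence
\begin{equation}\label{eq:invariant}
\tilde AZ_k\subseteq X\times\RR=Z_k+\spn\{e\}.
\end{equation}
If $e\in Z_k$, then~\eqref{eq:invariant} shows that $X$ is invariant under
$A(\theta^*)$ and contains $B(\theta^*)$. Reachability would then give
$Z_k=\RR^{n_x+1}$, which we have excluded. So $e\notin Z_k$, and at most one input
$u_k$ places $z_k$ in $Z_{k-1}$. The support of $s_k$ has at least two points, so
(S) forces $k\le t+N-1$. Since $k\ge\tau_j$, we have $t\ge jL$, and $t$ is an
acceptance time.

Consider any trajectory of~\eqref{eq:sys} that agrees with ours up to time $k$. It
satisfies $z_{i+1}-\tilde Az_i=(Fw_i,u_{i+1})\in X\times\RR$.
By~\eqref{eq:invariant} and induction,
\[
z_{k+i}\in Y_i:=Z_k+\spn\{e,\tilde Ae,\dots,\tilde A^{i-1}e\}\qquad(i\ge0).
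\]
Let the window end at $k+m$. Then $Z\subseteq Y_m$, and the choice of $k$ gives
$\dim Z=\dim Z_k+m\ge\dim Y_m$. Thus $Z=Y_m$, and every such trajectory stays in
$Z$ throughout the window. This includes all trajectories averaged in
$\Psi_t(\bv_t,\zeta_t^{(1)})$, because they agree with ours up to time
$t+N-1\ge k$. Consequently $G\xi=0$ implies
$\xi^\top\Psi_t(\bv_t,\zeta_t^{(1)})\xi=0$, and so $\xi=0$ by~\eqref{eq:accept}.
\end{proof}

\begin{thm}\label{thm:single}
Let Assumptions~\ref{ass:w} and~\ref{ass:model} hold, with $n_u=1$ and $N_u>n_x$.
Then $\PE(N_u)$ holds under Algorithm~\ref{alg:mpc}.
\end{thm}

\begin{proof}
A \emph{history} $h$ specifies all draws from time $0$ up to a given entry of the
record of some cycle $j\ge1$. Let $q(h)$ be the mean of $\lmin(G_j)$ over the
remaining draws. It suffices to show that $q$ has a positive lower bound on
histories that end with the first entry $(x_{jL-1},\bv_{jL-1})$. These histories
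generate a filtration and determine $G_{j-1}$, so~\eqref{eq:slln} then gives
$\PE(N_u)$.

Call an initial segment of a record \emph{critical} if it is the limit of the
segments of histories $h_i$ with $q(h_i)\to0$. If the lower bound fails, some first
entry is critical by compactness. We extend a critical segment one entry at a
time, using the fact that $q(h_i)$ is the mean of $q$ over the extensions of $h_i$.

If the next entry is a candidate or a decision, choose an extension of each $h_i$
with $q\le q(h_i)$ and pass to a convergent subsequence. Otherwise let $y$ be the
value that a greedy record requires after the critical segment. For each $\eta>0$,
the next entry after $h_i$ is within $\eta$ of $y$ with probability at least some
$\pi(\eta)>0$ independent of $i$. For a disturbance or probing input this holds
because $y$ is in the support. For a sample it follows from~\eqref{eq:near}, because
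$y\in\{\theta^*\}\times\W^N$. Some extension of $h_i$ therefore has its new entry
within $\eta$ of $y$ and has $q\le q(h_i)/\pi(\eta)$. Letting $\eta\to0$ slowly
enough with $i$ shows that the segment extended by $y$ is critical.

After finitely many steps we obtain a complete record that is critical and greedy.
As a limit of records of the algorithm with $\lmin(G)\to0$, it is admissible and
has $\lmin(G)=0$. This contradicts Lemma~\ref{lem:greedy}.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples satisfy all the hypotheses of the published theorem. The first shows
that Theorem~\ref{thm:single} does not extend to any larger number of inputs.

\begin{exmp}\label{ex:rank}
Let $n_x=1$, $n_u\ge2$, $p=3$, $N_u=2$, and take the model
\[
x_{t+1}=[\theta]_1x_t+(1+[\theta]_2)[u_t]_1+[\theta]_3[u_t]_2+w_t
\]
with $\theta^*=0$, $\Theta_0=[-0.1,0.1]^3$ and $K=0$. Let $w_t$ and $s_t$ be uniform
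on $\W=[-0.1,0.1]$ and $\cS=[-0.1,0.1]^{n_u}$, and let $\X=\X_T=[-1,1]$ and
$\U=[-1,1]^{n_u}$. The terminal conditions hold, and the zero plan is feasible at
every state in $\X$. The regressor is the single row
$\Phi_t=(x_t,[u_t]_1,[u_t]_2)$. Every Gram matrix of length $2$ is therefore a
$3\times3$ matrix of rank at most $2$, and $\PE(N_u)$ fails.
\end{exmp}

One might hope to repair the statement by assuming a larger $N_u$. The second
example shows that this is not enough, because the check itself can discard the
probing inputs.

\begin{exmp}\label{ex:long}
Choose any $N_u\ge2$ and $p=n_u\ge3$, and let $n_x=N=1$. With $e_1$ the first
coordinate vector, take
\[
x_{t+1}=\tfrac14x_t+(e_1+\theta)^\top u_t+w_t,\qquad
\theta^*=\hat\theta_0=0,\qquad\Theta_0=[-\tfrac12,\tfrac12]^p,
\]
together with $x_0=1$, $K=0$ and $\varepsilon=10^{-3}$. Using independent fair
signs, let $w_t=\pm1$, $[s_t]_1=\pm10^{-2}$ and $[s_t]_i=\pm\sqrt{N_u}$ for $i\ge2$.
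Let $\W$ and $\cS$ be the convex hulls of these values, and let $\hat\bv_0=s_0$. The
costs are $l(x,u)=\frac{15}{16}x^2+\|u\|^2$ and $V(x)=x^2$. Set $\X=\X_T=[-R,R]$ and
$\U=[-R,R]^p$, with $R$ so large that the terminal conditions hold and the
unconstrained minimiser is feasible whenever $|x_t|\le\frac32$.

Projection keeps $\hat\theta_t=0$, so the candidate is $-x_te_1/8$. If
$|x_t|\le\frac32$, then either decision gives $|x_t/4+[u_t]_1|<\frac12$. Hence
$\frac12\le|x_t|\le\frac32$ for all $t$.

Here $L=N_u$ and $\Phi_t=u_t^\top$, and $\Psi_t$ does not depend on the sample.
Suppose that all earlier candidates in the current cycle were accepted, so that
they contribute $ae_1e_1^\top$ for some $a\ge0$. If $m$ steps of the cycle remain
after time $t$, then
\[
\Psi_t(\bv_t^o,\zeta)=\operatorname{diag}
\bigl(a+x_t^2/64+10^{-4}m,\ mN_u,\ \dots,\ mN_u\bigr).
\]
The first diagonal entry is at most $9N_u/256$, so it equals $\delta_t$ when
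$m\ge1$. The first diagonal entry for the reference gives
$\hat\delta_t\le a+10^{-4}(m+1)$. For $m\ge1$ we obtain
$\delta_t-\hat\delta_t\ge1/256-10^{-4}>\varepsilon$, and the candidate is accepted.
For $m=0$ we have $\delta_t=0$, and the algorithm falls back.

Thus every input except the last of each cycle is a multiple of $e_1$. A Gram
matrix of length at most $(p-2)N_u$ then has rank at most $p-1$. So $\PE(\ell)$
fails for every $\ell\le(p-2)N_u$, including $\ell=N_u$. For comparison,
Theorem~\ref{thm:main}(c) gives $\PE(pN_u)$.
\end{exmp}

\section{Conclusions}

Under the hypotheses of \citet{LuCannon2023a}, each sampled check retains a fixed
fraction of the expected excitation. With reachability and $N_u>n_x$, this gives
excitation in the mean and in each direction over $N_u$ steps. It also gives joint
excitation of all directions over $N_u+(p-1)L$ steps, infinitely often with
probability~1. Joint excitation over $N_u$ steps holds in the same sense for
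single-input systems, but can fail when there are several inputs.

\end{document}
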